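# Few MDP States Suffice to Separate Reward Machines: Limits of Q-Function Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing q-functions saves experience when a reinforcement learning agent revises its model of a task. Xu et al. transfer q-functions between *equivalent* states of reward machines, and prove that such states have the same optimal q-function. We ask whether a weaker condition suffices when the environment is much smaller than the machines. Let $d\ge 2$ be the number of labels. For every $k$-state reward machine, we construct a Markov decision process (MDP) with $3d$ states and at most $\max(k,d)$ actions in which two machine states have the same optimal q-function only if their discounted returns agree on all label sequences. For all but finitely many discount factors, this is exactly the equivalence of Xu et al. With a compact action set, a single $3d$-state MDP works for all machines with rational rewards. For any two finite-horizon tasks with different returns, we construct a separating MDP whose numbers of states and actions both depend only on $d$. We also show that fewer than $d$ states do not suffice, and that no fixed number of states suffices if the MDP is deterministic or has only one action. All results concern exact equality of q-functions.

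## 1 Introduction

In many reinforcement learning (RL) tasks, the reward depends on the history of high-level events. A *reward machine* records this history in finitely many states, and q-learning for reward machines keeps one q-function for each of them [1]. The JIRP algorithm of Xu et al. [2] infers the machine during learning. Whenever it replaces its hypothesis, it copies q-functions between states that produce the same rewards on every label sequence. Theorem 3 of [2] justifies this step: such states have the same optimal q-function.

This condition is demanding, since a disagreement on one long label sequence prevents a transfer. The obvious environment in which the disagreement matters plays that sequence and spends one state on each of its labels. One may therefore hope for a more generous rule when the environment is known to have few states.

Earlier work does not settle this question. For Markovian rewards, the transformations that preserve optimal behavior are well understood [3], [4], but there the MDP state contains everything on which the reward depends. Shehab et al. [5] recover a reward machine, up to policy equivalence, from an entropy-regularized optimal policy. They observe the policy on all histories up to a depth that grows with the machine, whereas a transfer concerns the q-function of a single machine state. The closest questions are separating words by small automata [6] and testing noncommutative polynomials on small matrices [7], [8]. In both, the required size is unbounded.

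In this paper, we show that for MDPs the required number of states is bounded. With $d$ labels, $3d$ states suffice to separate all machine states with different discounted returns, using a number of actions that grows with the machine (Theorem 1). In the same MDP, two states with non-constant returns share an optimal initial action only if their returns agree up to scaling and translation. Hence a transfer rule that knows only a bound of $3d$ or more on the number of MDP states can do no better than a rule that knows nothing. To our knowledge, no bound independent of the machine was known.

We extend this result in two ways. With a compact action set, one MDP works for all machines with rational rewards (Theorem 2). For a given pair of finite-horizon tasks, the number of actions can also be made independent of the machines and of the horizon (Theorem 3). Four lower bounds show which resources are needed (Theorem 4).

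Our perturbation argument is in the spirit of generic injectivity results for graph neural networks [9], [10]. Here the update must be a Bellman operator, hence convex and homogeneous, and it is evaluated at its fixed point. Theorem 3 borrows the technique of Siegelmann and Sontag [11] of storing a program in the digits of a real number. It also uses the standard representation of piecewise linear functions as differences of convex ones (see, e.g., [12]).

### 1.1 Motivating Example

Consider a robot with a single sensor that reports whether it is at a charger. One task pays a reward at step $T$ unconditionally. A second task withholds this reward if the robot first reaches the charger exactly at step $T$. In a deterministic environment with at most $T-2$ states, the robot can always avoid this event. The two tasks then have the same optimal q-function, although JIRP would not transfer it.

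A coin flip in the environment exposes this particular difference. However, for every $n$ there are other pairs of tasks that no $n$-state Markov chain distinguishes (Section 5). It is natural to expect that some pair also fools all $n$-state MDPs. Theorem 1 shows that, with one sensor, this is false already for $n=6$.

## 2 Preliminaries

### 2.1 Labeled MDPs and Reward Machines

Let $\mathcal P$ be a nonempty finite set of propositions, $\Sigma=2^{\mathcal P}$ the set of *labels*, and $d=|\Sigma|$. We fix a discount factor $\gamma\in(0,1)$.

**Definition 1.** A *labeled MDP* consists of a finite state set $S$, an initial state $s_I$, a nonempty set of actions at each state, transition probabilities $p(s,a,s')$, and labels $L(s,a,s')\in\Sigma$.

Action sets are finite unless stated otherwise. The *number of actions* is the largest number available at a state. Duplicating actions gives a common action set as in [2].

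**Definition 2.** A *reward machine* consists of a finite state set $V$, an initial state, a transition function $V\times\Sigma\to V$, and an output function $\sigma\colon V\times\Sigma\to\mathbb R$. We write $vw$ for the state reached from $v$ on a label sequence $w$. States $u$ and $v$ are *equivalent*, written $u\sim v$, if they produce the same outputs on every label sequence.

To compare several machines, we take their disjoint union. We call a machine *sparse* if its outputs are $0$ or $1$ and no run contains two $1$s.

### 2.2 Returns and Transfer

The *return* of $v$ on an infinite label sequence is
$$G_v(\ell_0\ell_1\ldots)=\sum_{t\ge0}\gamma^t\,\sigma(v\ell_0\ldots\ell_{t-1},\ell_t).$$
The optimal q-function $q^{*v}(s,a)$ is the largest expectation of $G_v$ over history-dependent policies that start in $s$ with action $a$. It is the unique solution of the Bellman equations on $S\times V$ [1], [13]. The *optimal value* of $v$ at $s$ is $\max_a q^{*v}(s,a)$.

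A state $v$ is *constant* if $G_v$ is constant. States $u$ and $v$ are *similar* if $G_u=cG_v+c'$ for some $c>0$ and $c'\in\mathbb R$. The following elementary lemma extends the transfer theorem by the usual invariances.

**Lemma 1.** *If $G_u=cG_v+c'$ with $c>0$, then $q^{*u}=cq^{*v}+c'$ in every labeled MDP. Moreover, $u\sim v$ implies $G_u=G_v$. The converse of this implication holds*

- *for all but finitely many $\gamma$, for any given machine;*
- *for every transcendental $\gamma$, if the rewards are rational; and*
- *for every $\gamma$, if the machine is sparse.*

## 3 Separation with a Fixed Number of States

In this section, we show that Lemma 1 cannot be improved, even for MDPs with $3d$ states. The MDP does not keep track of the machine. Instead, its optimal value acts as a code for the machine state, computed from the codes of the successor states.

### 3.1 Layered MDPs

Let $\mu(v)$ be the expectation of $G_v$ under independent uniform labels. Define the *spread* and the *advantages* of $v$ by
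$$\Delta(v)=\max G_v-\mu(v),\qquad \alpha(v,\ell)=\sigma(v,\ell)+\gamma\mu(v\ell)-\mu(v).$$
Splitting off the first label gives
$$\sum_\ell\alpha(v,\ell)=0,\qquad \Delta(v)=\max_\ell\bigl(\alpha(v,\ell)+\gamma\Delta(v\ell)\bigr),\tag{1}$$
and telescoping gives
$$G_v(\ell_0\ell_1\ldots)=\mu(v)+\sum_{t\ge0}\gamma^t\alpha(v\ell_0\ldots\ell_{t-1},\ell_t).\tag{2}$$
Since $G_v$ is continuous and the uniform measure has full support, $\Delta(v)=0$ if and only if $v$ is constant. A constant state has constant successors and zero advantages.

Fix $J\ge1$ and let $S=\{\mathrm{rand},\mathrm{free},1,\ldots,J\}\times\Sigma$. We call the first component of a state its *layer*. A vector $a\in\mathbb R^S$ is *admissible* if its entries are positive and sum to less than $1/d$. A *menu* is a nonempty compact set of admissible vectors. We equip the set of menus with the Hausdorff metric.

**Definition 3.** The *layered MDP* with menus $K_1,\ldots,K_J$ has state set $S$ and an initial state in layer $1$. Every transition into $(i,\ell)$ has label $\ell$.

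- In layer rand, the only action moves to a uniformly random state of this layer.
- In layer free, the action $\ell\in\Sigma$ moves to $(\mathrm{free},\ell)$.
- In layer $j$, the actions are the vectors $a\in K_j$. Action $a$ moves to each state $s$ outside layer rand with probability $a(s)$. It moves to $(\mathrm{rand},\ell)$ with probability
$$\kappa+a(\mathrm{rand},\ell)-\sum_{i\ne\mathrm{rand}}a(i,\ell),\qquad\text{where }\ \kappa=\frac1d\Bigl(1-\sum_{\ell'}a(\mathrm{rand},\ell')\Bigr).$$

Given functions $y_1,\ldots,y_J\colon V\to\mathbb R$, define the *feature vector* $f_v\in\mathbb R^S$ by
$$f_v(\mathrm{rand},\ell)=\alpha(v,\ell),\qquad f_v(\mathrm{free},\ell)=\gamma\Delta(v\ell),\qquad f_v(j,\ell)=\gamma y_j(v\ell).$$

**Lemma 2.** *The layered MDP is well defined. The system*
$$y_j(v)=\max_{a\in K_j}\langle a,f_v\rangle\tag{3}$$
*has a unique solution, which depends continuously on the menus. For constant $v$, it has $f_v=0$ and $y_j(v)=0$. The optimal value of $v$ is $\mu(v)$ in layer rand, $\mu(v)+\Delta(v)$ in layer free, and $\mu(v)+y_j(v)$ in layer $j$. In layer $j$, we have $q^{*v}(s,a)=\mu(v)+\langle a,f_v\rangle$.*

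### 3.2 Choice of the Menu

Now let $J=1$ and write $y=y_1$. A change of the menu that separates two machine states also moves the features of their predecessors, and this effect travels around the cycles of the machine. We therefore choose a menu for which the feature vectors point in as many directions as possible. Near such a menu, the values attached to different directions can be varied independently.

**Lemma 3.** *For every reward machine, every nonempty open set of menus contains a menu with the following properties.*

1. *If $\mu(u)+y(u)=\mu(v)+y(v)$, then $G_u=G_v$.*
2. *For each non-constant state, the maximizer in (3) is unique. Two non-constant states have the same maximizer if and only if they are similar.*

### 3.3 Converse of the Transfer Theorem

**Theorem 1.** *For every $\gamma\in(0,1)$ and every reward machine with $k$ states, there is a labeled MDP with $3d$ states and at most $\max(k,d)$ actions in which the following hold.*

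*(a) For all machine states $u,v$, we have $q^{*u}=q^{*v}$ if and only if $G_u=G_v$. If $G_u\ne G_v$, then already the optimal values at $s_I$ differ.*

*(b) Every non-constant machine state has a unique optimal action at $s_I$. Two such states have the same optimal action if and only if they are similar.*

In each case listed in Lemma 1, part (a) says that $q^{*u}=q^{*v}$ if and only if $u\sim v$. This is the converse of Theorem 3 of [2]. Part (b) also bounds the size of any hypothesis with which an agent can act optimally.

**Corollary 1.** *Suppose that the reachable non-constant states of the machine form $k'$ similarity classes. If an optimal policy for the MDP of Theorem 1 depends only on the MDP state and on the state of a hypothesis machine $\mathcal H$, then $\mathcal H$ has at least $k'/d$ states.*

Since Lemma 3 applies within every open set, a generic menu works for countably many machines at once.

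**Theorem 2.** *For every $\gamma\in(0,1)$, there is a single labeled MDP with $3d$ states and compact action sets in which Theorem 1(a) holds for all reward machines with rational rewards.*

For transcendental $\gamma$, one optimal value in this MDP thus determines a rational reward machine of any size up to equivalence.

## 4 Separation with a Fixed Number of States and Actions

The number of actions in Theorem 1 grows with the machine. In this section, we remove this dependence for a given pair of finite-horizon tasks. A machine state has *finite horizon* if all label sequences of some length lead from it to constant states. The least such length is its *height* $h(v)$.

**Theorem 3.** *There is a number $m(d)$, depending only on $d$, with the following property. For every $\gamma\in(0,1)$ and all finite-horizon states $u,v$ with $G_u\ne G_v$, there is a labeled MDP with $6d$ states and at most $m(d)$ actions in which $q^{*u}\ne q^{*v}$.*

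Theorem 3 applies to arbitrary machines once episodes are cut off. If $u\not\sim v$, let $T$ be the length of a shortest label sequence on which their outputs differ. Unrolling the machine for $T$ steps gives two finite-horizon states with different returns. Hence the $T$-horizon optimal q-functions of $u$ and $v$ differ in an MDP whose size depends only on $d$.

### 4.1 Computing with Optimal Values

An *expression* is built from variables by real multiples, sums, maxima and minima, without additive constants. Differences of optimal values can evaluate any expression, up to a small factor.

**Lemma 4.** *Let $F_1,F_2,F_3$ be expressions in $5d$ variables. For all sufficiently small $\beta>0$, there is a layered MDP with $J=4$ in which the functions $z_j=y_j-y_4$ satisfy*
$$z_j(v)=\beta F_j\Bigl(\bigl(\alpha(v,\ell),\Delta(v\ell),z_1(v\ell),z_2(v\ell),z_3(v\ell)\bigr)_{\ell\in\Sigma}\Bigr)\qquad(j=1,2,3).$$
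*Its number of actions is bounded in terms of $d$ and the number of operations in the expressions.*

### 4.2 Following a Label Sequence

We use $z_1,z_2,z_3$ as registers. Because of the factor $\beta$, no fixed scale can be maintained, so $z_1(v)$ serves as a local unit of order $\beta^{h(v)}$. The ratio $z_2/z_1$ stores a program, and one digit of it is consumed at each height. Taking minima over the successors selects a successor of greatest height, which keeps the program synchronized. Finally, $z_3$ holds a bit. The program sets this bit where the two tasks first differ and copies it back along the label sequence leading there. Appendix F gives the expressions.

## 5 Case Studies

We now consider four restricted kinds of environments in which separation fails. For $W\subseteq\Sigma^T$, let $v_W$ be a machine state that pays $1$ at step $T$ if the first $T$ labels form a word in $W$, and otherwise pays nothing. These machines are sparse and have finite horizon. Different sets $W$ give different returns.

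**Theorem 4.** *Let $n,m\ge1$.*

*(a) (Deterministic environments.) There are $W\ne W'$, with machines of $O(n)$ states, such that $q^{*v_W}=q^{*v_{W'}}$ in every deterministic MDP with at most $n$ states.*

*(b) (Uncontrolled environments.) There are $W\ne W'$, with machines of $2^{O(n)}$ states, such that $q^{*v_W}=q^{*v_{W'}}$ in every MDP with at most $n$ states and one action.*

*(c) (Fewer states than labels.) There are $W\ne W'$ such that $q^{*v_W}=q^{*v_{W'}}$ in every MDP with fewer than $d$ states.*

*(d) (One finite environment.) There is a $T$ such that every MDP with $n$ states and $m$ actions has $q^{*v_W}=q^{*v_{W'}}$ for some distinct $W,W'\subseteq\Sigma^T$.*

By (a) and (b), Theorems 1 and 3 need both randomness and control. By (c), their numbers of states are optimal up to factors of three and six. By (d), the action set in Theorem 2 cannot be finite, and the number of actions in Theorem 1(a) cannot be bounded independently of the machine.

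## 6 Conclusion

We have shown that a bound of $3d$ or more on the number of MDP states permits no exact transfer of q-functions beyond equality of discounted returns. For sparse machines, the criterion used by JIRP is therefore the most generous one possible without further knowledge of the environment.

Three questions remain. First, the least number of MDP states that separates all machines lies between $d$ and $3d$, and its exact value is unknown. Second, we do not know whether Theorem 3 extends to infinite-horizon q-functions of machines with cycles. Finally, our MDPs use finely tuned probabilities, and the resulting differences can be very small. Our results do not rule out approximate transfer, or transfer that uses the transition probabilities of the environment.

## A Proof of Lemma 1

The first claim follows by taking expectations and maximizing over policies. Equivalent states clearly have equal returns.

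Suppose that $u\not\sim v$. Extend a label sequence on which their outputs differ by repeating one label forever. Both output sequences are eventually periodic, so the difference of the returns is a nonzero rational function of $\gamma$. It has finitely many zeros, and these are algebraic if the rewards are rational. Since there are finitely many pairs of states, the first two cases follow. In a sparse machine, a return is either $0$ or $\gamma^t$, and it determines the output sequence. ∎

## B Proof of Lemma 2

Let $a$ be admissible, let $N$ be the sum of its entries, and let $N_0$ be the sum over layer rand. Since $dN<1$, we have $d(N-N_0)\le1-N_0$, that is, $N-N_0\le\kappa$. Hence all probabilities in Definition 3 are nonnegative. Label $\ell$ has total probability $\kappa+a(\mathrm{rand},\ell)$, and these numbers sum to one.

The right-hand side of (3) is a contraction in $y$ with factor at most $1/2$ in the maximum norm, and it is continuous in the menus. Its fixed point is therefore unique and continuous in the menus. The constant states are closed under transitions, and $y=0$ solves the system restricted to them.

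It remains to check the Bellman equations. By (1), the values $\mu$ and $\mu+\Delta$ satisfy them in layers rand and free. With the claimed values at the successor states, action $a$ in layer $j$ is worth
$$\sum_\ell\bigl(\kappa+a(\mathrm{rand},\ell)\bigr)\bigl(\mu(v)+\alpha(v,\ell)\bigr)+\gamma\sum_\ell a(\mathrm{free},\ell)\Delta(v\ell)+\gamma\sum_{i=1}^J\sum_\ell a(i,\ell)y_i(v\ell).$$
The advantages sum to zero, so this equals $\mu(v)+\langle a,f_v\rangle$. Its maximum over $K_j$ is $\mu(v)+y_j(v)$, as required. ∎

## C Proof of Lemma 3

If all states are constant, any menu works, so assume otherwise. By (1) and (3), for every menu and every $c>0$,
$$f_u=cf_v\quad\Longrightarrow\quad\Delta(u)=c\Delta(v)\ \text{ and }\ y(u)=cy(v).\tag{4}$$
By (1), we also have $f_v\ne0$ for non-constant $v$. Each menu partitions the non-constant states into *classes*, where two states are in the same class if their feature vectors are positive multiples of each other.

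**Step 1: a stable partition.** In the given open set, choose a menu $K$ with the largest number $\rho$ of classes. By continuity, states in different classes remain in different classes for all nearby menus. By maximality, no class can split. Hence there is an $\varepsilon>0$ such that every nonempty compact set within distance $2\varepsilon$ of $K$ is a menu in the open set and has the same partition as $K$.

**Step 2: one action for each class.** Let $K^\varepsilon$ be the closed Euclidean $\varepsilon$-neighborhood of $K$. For each class $C$, let $e_C$ be the unit vector in the direction of its feature vectors under the menu $K^\varepsilon$. Let $a_C\in K$ maximize $\langle a,e_C\rangle$ over $K$. For $\xi\in(0,2\varepsilon)^\rho$, put
$$K_\xi=K\cup\{a_C+\xi_Ce_C: C\text{ a class}\}.$$

Consider $\xi^0=(\varepsilon,\ldots,\varepsilon)$. The menu $K_{\xi^0}$ is contained in $K^\varepsilon$, and it contains a maximizer over $K^\varepsilon$ for each direction $e_C$. Thus the two menus give the same solution of (3).

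In direction $e_C$, the vector $a_C+\varepsilon e_C$ beats every element of $K$ by at least $\varepsilon$. For $C'\ne C$, it beats $a_{C'}+\varepsilon e_{C'}$ by at least $\varepsilon(1-\langle e_{C'},e_C\rangle)>0$. By continuity, there is an open neighborhood $\Xi\subseteq(0,2\varepsilon)^\rho$ of $\xi^0$ on which the following holds for all $C$ and all $v\in C$: the vector $a_C+\xi_Ce_C$ is the unique maximizer for $v$, these vectors are distinct for distinct classes, and
$$y(v)=\langle a_C,f_v\rangle+\xi_C\langle e_C,f_v\rangle,\qquad\langle e_C,f_v\rangle>0.\tag{5}$$

**Step 3: the values vary independently.** For $\xi\in\Xi$, define $t_C=y(v)/\Delta(v)$ with $v\in C$. By Step 1 and (4), this does not depend on the choice of $v$. The map $\xi\mapsto t\in\mathbb R^\rho$ is continuous. It is also injective: $t$ determines $y$, hence all feature vectors, and hence $\xi$ by (5).

By invariance of domain, a continuous injection from an open subset of $\mathbb R^\rho$ to $\mathbb R^\rho$ has an open image. Each difference
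$$\mu(u)+y(u)-\mu(v)-y(v)\tag{6}$$
is an affine function of $t$. Avoiding finitely many hyperplanes, we choose $\xi\in\Xi$ such that the numbers $t_C$ are pairwise distinct and (6) vanishes only if it vanishes identically in $t$. We show that $K_\xi$ has the required properties.

**Step 4: states in one class are similar.** Suppose that $f_u=cf_v$ with $c>0$, and let $\ell\in\Sigma$. Then
$$\alpha(u,\ell)=c\alpha(v,\ell),\qquad\Delta(u\ell)=c\Delta(v\ell),\qquad y(u\ell)=cy(v\ell).$$
If $\Delta(v\ell)=0$, both successors are constant and have feature vector $0$. Otherwise, the successors have the same ratio $y/\Delta$. Since the $t_C$ are distinct, they lie in the same class, and by (4) the factor between their feature vectors is $c$. In both cases, $f_{u\ell}=cf_{v\ell}$.

By induction, $f_{uw}=cf_{vw}$ for every $w$. Equation (2) now gives
$$G_u-\mu(u)=c\,(G_v-\mu(v)).\tag{7}$$
So states with the same maximizer are similar. Conversely, similar states have the same optimal actions by Lemma 1. This proves property 2.

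Finally, suppose that (6) vanishes. Then it vanishes identically in $t$. Hence $\mu(u)=\mu(v)$, and either both states are constant, or they lie in the same class and have the same spread. In the first case $G_u=G_v$ is immediate, and in the second it follows from (7) with $c=1$. This proves property 1. ∎

## D Proofs of Theorem 1, Corollary 1 and Theorem 2

**Theorem 1.** Take a menu from Lemma 3 and keep only the maximizers of the non-constant states. If there are none, keep one arbitrary vector. At most $k$ vectors remain, and the solution of (3) is unchanged. The layered MDP has $3d$ states and at most $\max(k,d)$ actions. Claims (a) and (b) follow from Lemmas 1–3. ∎

**Corollary 1.** Every action in layer $1$ reaches every state of that layer with positive probability. Under any policy, every finite label sequence therefore occurs with positive probability without leaving the layer. After such a sequence, if the machine state is non-constant, an optimal policy must take its unique optimal action. The policy thus takes $k'$ different actions, each with probability one, on at most $d|\mathcal H|$ pairs of an MDP state and a hypothesis state. ∎

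**Theorem 2.** The menus form an open subset of the complete metric space of nonempty compact subsets of $\mathbb R^{3d}$. Consider states $u,v$ of a rational machine with $G_u\ne G_v$. The set of menus for which their optimal values at $s_I$ differ is open by Lemma 2 and dense by Lemma 3. There are countably many such pairs, so by the Baire category theorem some menu lies in all these sets. ∎

## E Proof of Lemma 4

Call a function *max-linear* if it is a maximum of finitely many linear forms. Such functions are closed under sums, maxima and nonnegative multiples. Using
$$\max(A-B,\,C-D)=\max(A+D,\,C+B)-(B+D)$$
and $\min(X,Y)=-\max(-X,-Y)$, induction shows that each expression is a difference $F_j=A_j-B_j$ of max-linear functions. Put
$$\Psi_4=B_1+B_2+B_3,\qquad\Psi_j=A_j+\sum_{i\ne j}B_i\quad(j=1,2,3).$$
Then $F_j=\Psi_j-\Psi_4$. The number of linear forms in each $\Psi_j$ is bounded in terms of the number of operations, regardless of the coefficients.

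Substitute $z_i(v\ell)=y_i(v\ell)-y_4(v\ell)$. Since $\gamma>0$, each linear form becomes $\langle a,f_v\rangle$ for some $a\in\mathbb R^S$. Add the same multiple of the all-ones vector to all these vectors, large enough to make every entry positive. This leaves the differences $\Psi_j-\Psi_4$ unchanged. After multiplication by any sufficiently small $\beta>0$, all vectors are admissible. Let $K_j$ consist of those that come from $\Psi_j$. Equation (3) then gives $y_j-y_4=\beta F_j$. ∎

## F Proof of Theorem 3

Restrict the machine to the states reachable from $u$ or $v$. All of them have finite horizon, and each non-constant state $x$ satisfies $h(x)=1+\max_\ell h(x\ell)$. If $\mu(u)\ne\mu(v)$ or $\Delta(u)\ne\Delta(v)$, then layer rand or layer free separates $u$ and $v$, whatever the menus. So assume that both quantities agree.

**The first difference.** Let $\phi(x)=(\alpha(x,\ell),\Delta(x\ell))_{\ell\in\Sigma}$, and call $(h(x),\phi(x))$ the *signature* of $x$. By (2), there is a word $w$ for which $uw$ and $vw$ have different signatures. Choose a shortest one.

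We have $\Delta(uw)=\Delta(vw)$. This holds by assumption if $w$ is empty, and by equality of the preceding signatures otherwise. The common value is positive, because all constant states have the same signature. Hence all states on the two paths along $w$ are non-constant.

**The program.** We use $d+3$ instructions, numbered $1,\ldots,d+3$: *copy $\ell$* for each $\ell\in\Sigma$, *zero*, *one*, and *test*. We assign an instruction $i_h$ to each height $h\ge1$.

- If $w'\ell$ is a prefix of $w$, assign *copy $\ell$* to the height $h(uw')=h(vw')$. These heights are distinct, and they exceed both $h(uw)$ and $h(vw)$.
- If $h(uw)\ne h(vw)$, assign *one* to $h(uw)$ and *zero* to $h(vw)$. Otherwise, assign *test* to their common height.
- Assign *zero* to all other heights.

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive spreads, and let $\Lambda=\Delta_{\max}/\Delta_{\min}$.

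If *test* is used, then $\phi(uw)\ne\phi(vw)$. The two spreads are equal and positive, so by (1) the vector $\phi(uw)$ is not a nonnegative multiple of $\phi(vw)$. Hence there is a linear form $\lambda$ with $\lambda(\phi(uw))\ge\Delta_{\max}$ and $\lambda(\phi(vw))\le0$. If *test* is not used, put $\lambda=0$.

Let $B=2d+8$ and $\theta_h=\sum_{t\ge0}2i_{h+t}B^{-t}$. Then
$$2\le\theta_h<B,\qquad\theta_{h+1}=B(\theta_h-2i_h),\qquad2i_h\le\theta_h\le2i_h+1.\tag{8}$$

**The expressions.** At a state $x$, the spread $\Delta(x)$ is an expression by (1). Define
$$\eta_\ell=\max\bigl(0,\ \Delta(x)-\Lambda\Delta(x\ell)\bigr),$$
$$c=\min_\ell\bigl(z_1(x\ell)+\eta_\ell\bigr),\qquad r=\min_\ell\bigl(z_2(x\ell)+\theta_1\eta_\ell\bigr),$$
$$g_i=\max\Bigl(0,\ \min\bigl(c,\ r-(2i-1)c,\ (2i+2)c-r\bigr)\Bigr).$$
Let $b_i$ be $z_3(x\ell)$, $0$, $c$, or $\max(0,\lambda(\phi(x)))$, according as instruction $i$ is *copy $\ell$*, *zero*, *one*, or *test*. Put
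$$F_1=c,\qquad F_2=B\Bigl(r-\sum_i2i\,g_i\Bigr),\qquad F_3=\sum_i\min(g_i,b_i).$$
The number of operations depends only on $d$. Apply Lemma 4 with some $\beta<1/(B\Lambda)$. The resulting MDP has $6d$ states, and its number of actions is at most some $m(d)$. By Lemma 2, all registers vanish at constant states.

**The invariant.** We claim that every non-constant state $x$ of height $h$ satisfies
$$\beta^h\Delta_{\min}\le z_1(x)\le\beta^h\Delta_{\max},\qquad z_2(x)=\theta_{h+1}z_1(x),\qquad z_3(x)=\beta\min(c,b_{i_h})\ge0.\tag{9}$$

We use induction on $h$. By the choice of $\Lambda$, we have $\eta_\ell=\Delta(x)$ if $x\ell$ is constant, and $\eta_\ell=0$ otherwise. Consider a successor of height $h'\ge0$. Its term in the minimum defining $c$ lies in $[\beta^{h'}\Delta_{\min},\beta^{h'}\Delta_{\max}]$. Its term in the minimum defining $r$ is exactly $\theta_{h'+1}$ times as large.

Since $\beta B\Lambda<1$, both minima are attained at successors of the greatest height $h-1$. Thus $c\in[\beta^{h-1}\Delta_{\min},\beta^{h-1}\Delta_{\max}]$ and $r=\theta_hc$. By (8), $g_{i_h}=c$ and all other $g_i$ vanish. All $b_i$ are nonnegative by induction. Substituting into $F_1,F_2,F_3$ and using (8) gives (9).

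**The separation.** Call a non-constant state *on* if $z_3=z_1$, and *off* if $z_3=0$. By (9), the instruction *one* turns a state on, and *zero* turns it off. Since $c\le\Delta_{\max}$, the instruction *test* turns $uw$ on and $vw$ off. So in either case, $uw$ is on and $vw$ is off.

Suppose that $x$ executes *copy $\ell$* and that $x\ell$ is non-constant. Then $c\le z_1(x\ell)$, so $x$ is on if $x\ell$ is on, and off if $x\ell$ is off. Going backwards along $w$, we find that $u$ is on and $v$ is off. Hence $z_3(u)>0=z_3(v)$. By Lemma 2, $z_3$ is the difference of the optimal values in layers $3$ and $4$. Therefore $q^{*u}\ne q^{*v}$. ∎

## G Proof of Theorem 4

Let $0$ and $1$ denote two distinct labels.

**(a)** Let $T=n+2$, $W=\Sigma^T$ and $W'=W\setminus\{0^{n+1}1\}$. Both machines need only $O(n)$ states. A path labeled $0^n$ repeats an MDP state, so its starting state also has a path labeled $0^{n+1}$. Hence every MDP state has a path of length $n+1$ whose label is not $0^n1$. After any first action, the agent can follow such a path. Both q-functions are therefore identically $\gamma^{T-1}$.

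**(b)** Let $x_i=0^{i-1}10^{2n-i}$ for $1\le i\le2n$, and let $T=4n^2$. Let $W$ and $W'$ consist of the words $x_{\pi(1)}\cdots x_{\pi(2n)}$ for the even and the odd permutations $\pi$, respectively. A machine only needs to remember the set of completed blocks, the parity of their order, and its progress in the current block. This takes $2^{O(n)}$ states.

For an MDP with one action, let $P_\ell$ be the matrix of the probabilities of the transitions labeled $\ell$, padded with zeros to size $n\times n$. Let $P_w$ be the product of these matrices along $w$. Then
$$q^{*v_W}-q^{*v_{W'}}=\gamma^{T-1}\sum_\pi\operatorname{sgn}(\pi)\,P_{x_{\pi(1)}}\cdots P_{x_{\pi(2n)}}\mathbf 1.$$
The Amitsur–Levitzki theorem [7] states that $\sum_\pi\operatorname{sgn}(\pi)X_{\pi(1)}\cdots X_{\pi(2n)}=0$ for all real $n\times n$ matrices $X_1,\ldots,X_{2n}$. So the difference vanishes.

**(c)** Choose $j$ with $(d-1)^{j+1}<d^j$, and let $w$ be the concatenation of all words in $\Sigma^j$. Put $T=|w|+1$, $W=\Sigma^T$ and $W'=W\setminus\{\ell w:\ell\in\Sigma\}$.

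In an MDP with fewer than $d$ states, fix one action at each state. Under this policy, a sequence of $j+1$ states determines its $j$ labels. By the choice of $j$, some word of length $j$ is never produced from any state, and hence neither is $w$. Following this policy after any first action earns the reward with certainty. Both q-functions are identically $\gamma^{T-1}$.

**(d)** Fix the MDP, which has at most $D=n^2m$ transition probabilities. Under an optimal deterministic policy, $q^{*v_W}(s,a)/\gamma^{T-1}$ is a sum of at most $n^T$ products of $T$ transition probabilities. There are at most $(T+1)^D$ such monomials, and each occurs between $0$ and $n^T$ times. The number of different q-functions is therefore at most
$$(n^T+1)^{nm(T+1)^D}.$$
The logarithm of this number is bounded by a polynomial in $T$, whereas there are $2^{d^T}$ sets $W\subseteq\Sigma^T$. For $T$ large enough in terms of $n$ and $m$, two of these sets have the same q-function. ∎
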